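# Tight entanglement–query tradeoffs for parallel tomography of boundary-regime channels and fermionic linear optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Li, and Yang showed that a channel with input dimension $d$, output dimension $d_2$ and Kraus rank $r=d/d_2$ can be learned to diamond distance $\varepsilon$ with $O(d^2/\varepsilon)$ parallel queries. Their probe may be entangled across all queries. We determine the query complexity when the probe is a mixture of products over blocks of at most $t$ queries, with arbitrary reference systems and an arbitrary final measurement. For $d_2\ge2$, success probability $2/3$, and $\varepsilon$ below an absolute constant, it is
$$\Theta\left(\frac{d^2}{\varepsilon}\min\left\{\frac1\varepsilon,\ 1+\frac d{t\varepsilon}+\Big(\frac{r^2}{t\varepsilon}\Big)^{1/3}\right\}\right).$$
In the same model, learning $n$-mode fermionic linear optics takes $\Theta\big(n^2/\varepsilon+n^4/((n+t)\varepsilon^2)\big)$ queries. Hence, for small $\varepsilon$, a query-optimal parallel protocol must entangle a constant fraction of its queries, both for fermionic linear optics and for boundary-regime channels of bounded output dimension.

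## 1 Introduction

A channel from $\mathbb C^d$ to $A=\mathbb C^{d_2}$ of Kraus rank $r$ is in the *boundary regime* if $d=rd_2$ [CGO+26]. Such a channel applies a unitary and discards an environment $E=\mathbb C^r$:
$$\mathcal E_V(\rho)=\operatorname{tr}_E[V\rho V^\dagger],\qquad V\in\mathsf U(A\otimes E).$$
Learning it to diamond distance $\varepsilon$ requires $\Omega(d^2/\varepsilon)$ queries [HKOT23, CGO+26]. He, Li, and Yang [HLY26] matched this bound with a single layer of queries. They also learned fermionic linear optics (FLO) on $n$ modes with $O(n^2/\varepsilon)$ parallel queries.

Their protocols avoid long sequences of queries by using a large entangled probe. To ask how far this cost can be reduced, we use the following measure.

**Definition 1.1 (Width).** A parallel protocol has *width* $t$ if its probe is a mixture of states that factor over blocks, each block holding at most $t$ query inputs and an arbitrary reference system. The learner may know which state of the mixture was prepared, and may measure all outputs and references jointly.

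> *How wide must a parallel protocol be to attain the optimal query complexity, and how many queries does a narrower one need?*

We answer both questions up to absolute constants.

**Theorem 1.2 (Width–query tradeoff).** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d=rd_2$, $d_2\ge2$, $t\ge1$ and $0<\varepsilon\le\varepsilon_0$. The least number of queries with which a parallel protocol of width $t$ learns every $\mathcal E_V$ to diamond distance $\varepsilon$, with probability at least $2/3$, is
$$\Theta\left(\frac{d^2}{\varepsilon}\min\left\{\frac1\varepsilon,\ 1+\frac d{t\varepsilon}+\Big(\frac{r^2}{t\varepsilon}\Big)^{1/3}\right\}\right).\tag{1}$$

The main new feature is the cube root, which is caused by the discarded system. For a qubit output, (1) equals $\Theta(d^{8/3}t^{-1/3}\varepsilon^{-4/3})$ throughout the range $\max\{\sqrt d/\varepsilon,\,d^2\varepsilon^2\}\le t\le d^2/\varepsilon$.

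Our lower bounds concern one layer of queries and do not cover probes chosen after earlier outcomes are seen. We make no claim about computational efficiency.

### 1.1 Prior work

**Tomography with unrestricted width.** The closest work is [HLY26], together with the near-optimal parallel unitary protocol of Scully and Zhou [SZ26]. The remaining regimes of channel tomography were settled in [CGO+26, CO26]. The lower bounds in those works hold for all sequential protocols, so they do not depend on $t$. At width one, Mele and Bittel [MB25] achieve $O(d^2/\varepsilon^2)$. By (1), this remains optimal for all $t=O(d+r^2\varepsilon^2)$. Heisenberg scaling for FLO was first obtained in [CZ26].

**Entanglement in metrology.** For one parameter, the Fisher information of probes with bounded entanglement depth is well understood [HLK+12, Tot12]. For $t$ parallel uses of an $\mathsf{SU}(d)$ gate, its trace is $O(t(t+d))$ [IF07, Yua16]. This predicts the term $d/(t\varepsilon)$ in (1), but not the cube root.

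**Other restricted resources.** For states, [CLL24, KLMR26] study measurements on a limited number of copies. For non-adaptive unitary tomography, [QMA26] proves lower bounds on ancillary memory. Our model leaves both resources unrestricted. We know of no earlier tight width–query tradeoff for non-unitary boundary-regime channels or for FLO.

### 1.2 Applications

Below, $c$ and $C$ denote positive absolute constants whose values may change.

#### 1.2.1 The width of query-optimal channel tomography

**Corollary 1.3.** In the setting of Theorem 1.2, width $\lceil(d+r^2)/\varepsilon\rceil$ suffices for $O(d^2/\varepsilon)$ queries. Conversely, let $K\ge1$ and $\varepsilon\le c/K$. A protocol with $Q\le Kd^2/\varepsilon$ queries has width
$$t\ge\frac{c(d+r^2)}{K^3\varepsilon}\ge\frac{cQ}{K^4d_2^2}.$$

*Proof of Corollary 1.3.* The first claim follows by substitution in (1). For the second, the minimum in (1) is at most $CK<1/\varepsilon$. Hence $d/(t\varepsilon)$ and $(r^2/(t\varepsilon))^{1/3}$ are both at most $CK$. ∎

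#### 1.2.2 Tomography of fermionic linear optics

A passive FLO is the unitary $\wedge^\bullet V$ on the $n$-mode Fock space, with $V\in\mathsf U(n)$. An active FLO $\Phi(R)$ transforms the Majorana operators by $R\in\mathsf O(2n)$.

**Theorem 1.4.** Let $n,t\ge1$, and let $\varepsilon$ be below an absolute constant. Learning an $n$-mode FLO channel to diamond distance $\varepsilon$, with probability at least $2/3$, by a parallel protocol of width $t$ takes
$$\Theta\left(\frac{n^2}\varepsilon+\frac{n^4}{(n+t)\varepsilon^2}\right)$$
queries. This holds for both the passive and the active family.

In particular, if $Q\le Kn^2/\varepsilon$ and $\varepsilon\le c/K$, then $t\ge cQ/K^2$. The proof uses the tools of Sections 2 and 4.2.

*Proof of Theorem 1.4.* One extra query determines $\det R$, and a parity flip can be undone on the outputs [HLY26, Section 1.2.2]. We may therefore assume $R\in\mathsf{SO}(2n)$.

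Let $\vartheta_1,\dots,\vartheta_n\in[-\pi,\pi]$ be the rotation angles of $R^{\mathsf T}R'$, or the eigenphases of $V^\dagger V'$. Up to a common phase, the relative Fock-space unitary has eigenvalues $\exp(i\sum_{l\in S}\vartheta_l)$ for $S\subseteq[n]$. The diamond distance $\xi$ of the two channels then satisfies
$$\xi\le\sum_l|\vartheta_l|,\qquad\text{and}\qquad\sum_l|\vartheta_l|\le4\xi\quad\text{if }\xi\le\tfrac12.\tag{2}$$
Both follow from the covering-arc formula [HLY26, Lemma 4.1]. For the second, every subset sum lies within $2\xi$ of $2\pi\mathbb Z$. Adding the positive angles one at a time therefore never leaves $[0,2\xi]$, and the negative angles behave likewise.

*Lower bound.* It suffices to treat passive FLO. Apply Lemma 4.1 with $D=n$, $\pi=\wedge^\bullet$, a trivial environment, and $\sigma=C_1\varepsilon n^{-3/2}$, so that $\alpha=C_0C_1\varepsilon/n$.

Under the premise of (10), inequality (2) gives $\|e^{-ixX}e^{ixX'}-I\|_1\le8\varepsilon$. Thus $\|X-X'\|_1\le16\varepsilon+Cn\alpha^2\le17\varepsilon$ for small $\varepsilon$, and $\|X-X'\|_F^2\le34\alpha\varepsilon$. For large $C_1$, condition (10) holds with $\mathcal R$ the identity.

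Every irreducible representation $\lambda$ in $\pi^{\otimes s}$ has $\lambda_1\le s$ and $|\lambda|\le ns$. Since $(e^{hX})_{ii}\le1+hX_{ii}+16\alpha^2$ for $|h|\le4$, Lemmas 2.2 and 2.5 give
$$\Lambda_s\le16\alpha^2ns+16\sigma^2ns^2\le Cs(n+s)\varepsilon^2/n^2.$$
Hence $Q\,(n+\min\{t,Q\})\ge cn^4/\varepsilon^2$, which implies both terms of the lower bound.

*Upper bound for $t\ge12n$.* We may assume $t\le12n^2/\varepsilon$. Let $U$ be the unknown $D\times D$ matrix, where $D=n$ or $2n$, and let $L=D+\lfloor t/2\rfloor\ge4D$.

The protocol of [HLY26, Sections 1.2.2 and 3.3] uses at most $2(L-D)\le t$ queries and returns a unitary $\widehat U$. The law of $W=\widehat U^\dagger U$ is conjugation invariant and independent of $U$, with
$$\mathbb E\|W-I\|_F^2=\sum_{l=1}^D4\sin^2\frac{l\pi}{2(L+1)}\le\frac{\pi^2D^3}{L^2}.$$
Thus $\mathbb E\widehat U=\chi U$ for a known scalar with $|\chi|\ge1/2$.

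Average $\widehat U/\chi$ over $J$ independent blocks and round to the nearest matrix of the family. The mean squared Frobenius error is $O(n^3/(t^2J))$. By (2), Cauchy–Schwarz and Markov's inequality, $J=\lceil Cn^4/(t\varepsilon)^2\rceil$ suffices.

*Upper bound for $t<12n$.* One query prepares a fermionic Choi state, which is a pure Gaussian state on $2n$ modes. Such a state can be learned to trace distance $\xi$ from $O(n^2/\xi^2)$ copies [CFG+26, Theorem 4.2]. Two Choi states have overlap $\prod_l\cos(\vartheta_l/2)\le\exp(-\sum_l\vartheta_l^2/8)$. Taking $\xi=c\varepsilon/\sqrt n$, rounding to the family and applying (2) gives $O(n^3/\varepsilon^2)$ queries. ∎

### 1.3 Technical overview

**Hiding a control register from the environment.** We adapt Jordan's gradient estimation [Jor05], which was used for tomography in [vACGN23]. A control register selects among probes that leave nearly the same state in $E$, as in error-corrected metrology [ZZPJ18]. Its momentum then records the error of the current estimate. We halve that error repeatedly, as in [HKOT23]. All queries can still be made at the start, because their input marginal does not depend on the estimate.

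Informally, a reference of dimension $j\le r/d_2$ per query lets a block report $(jd_2)^2$ numbers, while reducing its total sensitivity by a factor $j$. Balancing these effects produces the cube root.

**Continuing the likelihood to non-unitary matrices.** If a learner succeeds, a random unitary perturbation of size $C\varepsilon$ lowers its expected log-likelihood by $\Omega(d^2)$. The log-likelihood is subharmonic along complex one-parameter subgroups, so some complex perturbation raises it by $\Omega(d^2)$.

That increase is bounded by a sum over blocks, whatever the final measurement is. To bound one block, we measure its discarded systems with Keyl's measurement [Key06]. The outcome identifies a small subspace of $E$ outside which the block has little sensitivity.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms. The diamond norm is unnormalized. Identity tensor factors are omitted.

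### 2.1 Dilations

For an operator $G$ on $A\otimes E$, let $\mathcal P(G)=I_A\otimes\operatorname{tr}_AG/d_2$ and $G^\circ=G-\mathcal P(G)$. Set
$$\operatorname{dist}(V,\widehat V)=\min_{g\in\mathsf U(E)}\|gV-\widehat V\|.$$

**Lemma 2.1.** Let $W=V\widehat V^\dagger$ and $\xi=\|\mathcal E_V-\mathcal E_{\widehat V}\|_\diamond$. Then $\|W^\circ\|\le\xi$ and $\xi/2\le\operatorname{dist}(V,\widehat V)\le2\xi$.

*Proof of Lemma 2.1.* Applying the adjoint channels to $U\in\mathsf U(A)$ gives $\|W^\dagger UW-U\|\le\xi$, that is, $\|W-U^\dagger WU\|\le\xi$. Averaging over $U$ gives $\|W^\circ\|\le\xi$. The singular values of $\mathcal P(W)$ then lie in $[1-\xi,1]$, so its unitary polar factor on $E$ is within $2\xi$ of $W$. The remaining inequality follows from contractivity of the partial trace. ∎

### 2.2 Representation theory

Let $Y_\lambda$ denote the action of a matrix $Y$ in the polynomial irreducible representation $\lambda$. Let $d_\lambda$ be its dimension and $v_\lambda$ a unit highest-weight vector.

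**Lemma 2.2.** Let $Y\succeq0$ be a bounded random matrix whose law is invariant under unitary conjugation. Then $\mathbb EY_\lambda$ is a scalar, and it is at most $\mathbb E\exp\sum_i\lambda_i(Y_{ii}-1)$.

*Proof of Lemma 2.2.* By Schur's lemma, $\mathbb EY_\lambda$ is the scalar $\mathbb E\langle v_\lambda|Y_\lambda|v_\lambda\rangle$. In terms of the leading principal minors $\Delta_i$, Hadamard's inequality gives
$$\langle v_\lambda|Y_\lambda|v_\lambda\rangle=\prod_i\Delta_i(Y)^{\lambda_i-\lambda_{i+1}}\le\prod_iY_{ii}^{\lambda_i}.$$
Now use $y\le e^{y-1}$. ∎

Let $P_\mu$ project onto the vectors in $E^{\otimes s}$ of highest weight $\mu\vdash s$. *Keyl's measurement* has outcomes $(\mu,g)$ and effects $d_\mu\,g^{\otimes s}P_\mu g^{\dagger\otimes s}\,\mathrm dg$, for $g\in\mathsf U(E)$. By Schur–Weyl duality, these effects lie in the span of the operators $g^{\otimes s}$.

The next lemma adapts the classical first-row bound for Kronecker products [Dvi93].

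**Lemma 2.3.** Let $0\le k<r$, and let $F\subset E$ be spanned by the first $k$ basis vectors. Decompose $(A\otimes E)^{\otimes s}$ under $\mathsf U(A\otimes F^\perp)$. The range of $P_\mu$ lies in the sum of the isotypic components with
$$\lambda_1\le\min\{s,\ d_2s/(k+1)\}.$$

*Proof of Lemma 2.3.* Clearly $|\lambda|\le s$. A vector in the range of $P_\mu$ has highest weight $\mu'=(\mu_{k+1},\dots,\mu_r)$ for the subgroup $I_A\otimes\mathsf U(F^\perp)$. The isotypic projections commute with this subgroup. So the vector has a nonzero $\lambda$-component only if $\mu'$ occurs in the restriction of $\lambda$.

Restrict first to $\mathsf U(F^\perp)^{\times d_2}$ and then to its diagonal. This gives partitions $\nu^1,\dots,\nu^{d_2}$ whose Littlewood–Richardson product contains both $\lambda$ and $\mu'$. Any partition in this product has first row between $\max_a\nu^a_1$ and $\sum_a\nu^a_1$. Hence $\lambda_1\le d_2\mu_{k+1}\le d_2s/(k+1)$. ∎

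### 2.3 Concentration

**Fact 2.4** ([AS94], applied to the sphere). If $\psi$ is a uniform unit vector in $\mathbb C^N$, $f$ is Lipschitz and $q\ge2$, then
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/N}\,\big\||\nabla f|\big\|_{L^q}.$$

Let $\mathsf G_D(\sigma)$ be the law of a Hermitian $D\times D$ matrix with independent $\mathcal N(0,\sigma^2)$ coordinates in a Frobenius-orthonormal basis. Its operator norm is at most $C\sigma(\sqrt D+\sqrt q)$ in $L^q$. Fix $C_0$ so that the event $\|X\|\le\alpha:=C_0\sigma\sqrt D$ has probability at least $1/2$. Write $\mathsf G^*_D(\sigma)$ for the law conditioned on this event.

**Lemma 2.5.**

(a) If $\log f$ is the sum of a linear form and a nonnegative quadratic form, then $\mathbb E_{\mathsf G^*}f\le(\mathbb E_{\mathsf G}f)^2$.

(b) Let $\mathcal R$ be an orthogonal projection of rank at least $3D^2/4$ on Hermitian matrices. Under $\mathsf G_D^*(\sigma)$, the matrix $\mathcal R(X)$ lies in any given Frobenius ball of radius $\sigma D/100$ with probability at most $e^{-2D^2}$.

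*Proof of Lemma 2.5.* For (a), both laws are symmetric and $\frac12(f(X)+f(-X))\ge1$. Hence $\mathbb E_{\mathsf G^*}f\le1+2(\mathbb E_{\mathsf G}f-1)\le(\mathbb E_{\mathsf G}f)^2$.

For (b), multiply the largest Gaussian density by the volume of the ball. Including a factor $2$ for the conditioning gives $2\cdot50^{-3D^2/4}\le e^{-2D^2}$. ∎

## 3 Constructing the learning algorithm

Suppose we know $\widehat V$ with $\operatorname{dist}(V,\widehat V)\le\eta\le1$. Choose the dilation $V$ so that $W=V\widehat V^\dagger$ satisfies $\|W-I\|\le\eta$. Then $W=I+iH+O(\eta^2)$ with $H=(W-W^\dagger)/2i$. Our aim is to estimate $H^\circ$.

### 3.1 The experiment on one block

Fix an integer $j\ge1$ and a reference $R=\mathbb C^j$. Put
$$m=jd_2,\qquad N=mr=jd,\qquad\nu=\min\{m,r\},\qquad u=j\nu/r.$$
Let $0<\delta\le1/2$ and $\sigma=\delta/\sqrt m$. Let $\gamma$ be the density of $\mathsf G_m(\sigma)$ on Hermitian operators $M$ on $A\otimes R$. One block runs as follows.

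1. Draw a uniform unit vector $\psi\in A\otimes R\otimes E$ and prepare $\int\sqrt{\gamma(M)}\,|M\rangle\otimes(\widehat V^\dagger e^{-iM}\psi)^{\otimes t}\,\mathrm dM$.
2. Query $\mathcal E_V$ on all $t$ inputs.
3. Controlled on $M$, apply $e^{iM}$ to each copy of $A\otimes R$.
4. Measure the momentum $p=-i\nabla_M$, a Hermitian operator on $A\otimes R$, and output
$$Z=\kappa\operatorname{tr}_R\,i\big[|\psi\rangle\langle\psi|,p\big],\qquad\kappa=\frac{N(N+1)}{2mjt}\le\frac{dr}t.$$

**Lemma 3.1 (Delayed preparation).** The queries of a block can be made before $\widehat V$ is known.

*Proof of Lemma 3.1.* For every $M$, the vector $\widehat V^\dagger e^{-iM}\psi$ is uniform. So the marginal on $(\mathbb C^d\otimes R)^{\otimes t}$ in step 1 is maximally mixed on the symmetric subspace, regardless of $\widehat V$.

Prepare a fixed purification of this marginal. Every extension of it, including the one that carries the control and the classical record of $\psi$, is obtained by an operation on the purifying system. That operation commutes with the queries and can be postponed. ∎

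With the environments included, the state before step 4 is
$$\Psi(M)=\sqrt{\gamma(M)}\,\phi^{\otimes t},\qquad\phi=W_M\psi,\qquad W_M=e^{iM}We^{-iM}.$$
Fix a unit vector $x\in A\otimes E$. Define $\Pi=|x\rangle\langle x|\otimes I_R$ and $a=i\operatorname{tr}_E[\Pi,|\psi\rangle\langle\psi|]$. For every operator $e$ on $A\otimes R$,
$$\operatorname{tr}(ae)=\langle\psi|i[e,\Pi]|\psi\rangle,\qquad\text{so}\qquad\langle x|Z|x\rangle=\kappa\operatorname{tr}(pa).$$
Let $\partial_a$ be the derivative in $M$ along $a$, and let $a_M=\int_0^1e^{isM}ae^{-isM}\,\mathrm ds$. We call
$$\beta=\langle\phi|-i\partial_a\phi\rangle=\langle\phi|a_M|\phi\rangle-\langle\psi|a_M|\psi\rangle$$
the *drift*. Given $\psi$, the mean of $\operatorname{tr}(pa)$ is $t\,\mathbb E_M\beta$. The desired value of the drift is $\beta_*=\langle x|H^\circ|x\rangle/(\kappa t)$.

### 3.2 Concentration of the drift

For a vector $\chi$, let $\underline\chi$ be its matrix with columns indexed by $E$, so that $\operatorname{tr}_E|\chi\rangle\langle\chi'|=\underline\chi\,\underline{\chi'}^\dagger$. Put
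$$Y=W_M-I,\qquad w=\|\underline\psi\|+\|\underline{Y\psi}\|/\eta.$$
Note that $\|\underline\phi\|\le w$.

In this subsection $M$ is fixed, and $f\lesssim\xi$ means that $\|f\|_{L^q}=O(\xi)$ whenever $q=O(j)$. For such $q$ we have $\sqrt{q/N}=O(d^{-1/2})$. We first record that
$$w\lesssim\nu^{-1/2},\qquad\|\Pi\psi\|\lesssim d^{-1/2},\qquad\|\underline x\,\underline\psi^\dagger\|_F\lesssim r^{-1/2},\qquad\|a\|_F\lesssim(dr)^{-1/2}.\tag{3}$$
The first three quantities are $O(1)$-Lipschitz, so by Fact 2.4 it suffices to bound their means. Nets in $\mathbb C^m$ and $\mathbb C^r$ give $\mathbb Ew\le C\sqrt{(m+r)/N}$. The next two have second moments $1/d$ and $1/r$. The last bound follows from $\|a\|_F\le2\|\Pi\psi\|\,\|\underline x\,\underline\psi^\dagger\|_F$ and Hölder's inequality.

**Lemma 3.2.** For every $M$ and $2\le q\le4j$,
$$\kappa t\,|\mathbb E_\psi\beta-\beta_*|\le C\eta(\eta+\|M\|),\qquad\|\beta-\mathbb E_\psi\beta\|_{L^q}\le C\eta\sqrt{\frac q{Ndr\nu}}.$$

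*Proof of Lemma 3.2.* The drift is the average over $s\in[0,1]$ of $\operatorname{tr}(ab)$, where
$$S=e^{-isM},\qquad b=S\big(\underline\phi\,\underline\phi^\dagger-\underline\psi\,\underline\psi^\dagger\big)S^\dagger.$$
It suffices to treat each $s$ separately. We have $\operatorname{tr}(eb)=\langle\psi|B(e)|\psi\rangle$, where $B(e)=W_M^\dagger[S^\dagger eS,Y]$. This operator is traceless, and
$$\|B(e)\|\le2\eta\|e\|,\qquad\|B(e)\|_F\le2\eta\sqrt r\,\|e\|_F.\tag{4}$$
Let $\{e_l\}$ be an orthonormal Hermitian basis of the operators on $A\otimes R$. Extending $\mathcal P$ by a normalized trace over $R$, we have
$$\sum_le_lGe_l=m\,\mathcal P(G).\tag{5}$$

*The mean.* The second-moment formula for a uniform vector gives
$$\mathbb E\operatorname{tr}(ab)=\frac1{N(N+1)}\operatorname{tr}\Big(\Pi\sum_li[B(e_l),e_l]\Big).$$
Write $B(e)=G_1eG_2-G_3eG_4$, with $G_1=W_M^\dagger S^\dagger$, $G_2=SY$, $G_3=W_M^\dagger YS^\dagger$ and $G_4=S$. For $\xi=\eta+\|M\|$, we have $G_1,G_4=I+O(\xi)$ and $G_2,G_3=iH+O(\eta\xi)$.

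By (5), the bilinear map $(G,G')\mapsto\sum_l[Ge_lG',e_l]$ has norm at most $2m$. Therefore
$$\sum_li[B(e_l),e_l]=\sum_l[e_l,[e_l,H]]+O(m\eta\xi)=2mH^\circ+O(m\eta\xi).$$
Since $\Pi$ has rank $j$, the first claim follows.

*The fluctuation.* Replacing $\psi$ by a complex Gaussian vector of covariance $I/N$ can only increase the moments of the homogeneous expressions that we bound next. By (4), Bernstein's inequality and a net in $\mathbb C^m$,
$$\|b\|\lesssim\eta\,\frac{\sqrt{rm}+m}N\le\frac{2\eta}{\sqrt{r\nu}}.\tag{6}$$

Next let $x_\rho=x\otimes|\rho\rangle$ for $\rho\in[j]$. The coordinates of $\Pi b\psi$ are the cubic polynomials
$$\sum_l\langle x_\rho|e_l|\psi\rangle\langle\psi|B(e_l)|\psi\rangle.$$
Decompose one of them by Wick's formula. By (4) and $\sum_l\|e_lx_\rho\|^2=m$, its degree-three part has second moment at most $8\eta^2rm/N^3$. Its degree-one part is $N^{-1}\langle x_\rho|\sum_le_lB(e_l)|\psi\rangle$, which by (5) has second moment at most $4\eta^2m^2/N^3$. Summing over $\rho$ gives
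$$\mathbb E\|\Pi b\psi\|^2\le C\eta^2/(dr\nu).$$

Let $\dot b$ be the derivative of $b$ along a unit variation of $\psi$. From $S^\dagger bS=\underline{Y\psi}\,\underline\phi^\dagger+\underline\psi\,\underline{Y\psi}^\dagger$ we get $\|\dot b\|_F\le4\eta w$. Applying Cauchy–Schwarz to each of the $j$ row blocks of $\dot b$ gives $\|\Pi\dot b\psi\|\le\|\dot b\|_F\|\underline x\,\underline\psi^\dagger\|_F$.

By (3) and (6), the gradient of $\|\Pi b\psi\|$ is therefore $\lesssim\eta/\sqrt{r\nu}$. Fact 2.4 yields $\|\Pi b\psi\|\lesssim\eta/\sqrt{dr\nu}$. Finally,
$$|\nabla\operatorname{tr}(ab)|\le4\eta w\|a\|_F+2\|b\|\,\|\Pi\psi\|+2\|\Pi b\psi\|\lesssim\frac\eta{\sqrt{dr\nu}}.$$
Another application of Fact 2.4 finishes the proof. ∎

### 3.3 Moments of the estimator

A wide protocol has few blocks, so we need more than the variance of each one.

**Lemma 3.3.** Let $t\ge N$ and $\Delta=\langle x|Z-H^\circ|x\rangle$. Then $|\mathbb E\Delta|\le C\eta(\eta+\delta)$. For every integer $1\le k\le\max\{1,u\}$,
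$$\|\Delta\|_{L^{2k}}\le C\eta(\eta+\delta)+C\sqrt k\left(\frac{d\sqrt j}{\delta t}+\frac\eta{\sqrt u}\right).$$

*Proof of Lemma 3.3.* Since $k\le j\le m$, the $L^{4k}$ norm of $\|M\|$ is $O(\delta)$. The first claim follows from Lemma 3.2.

For the second, fix $\psi$. Temporarily rescale $a$ and $\beta_*$ together so that $\|a\|_F=1$. The function $G_M(z)=e^{-it\beta_*z}\Psi(M+za)$ is entire, and
$$\mathbb E\big[(\operatorname{tr}(pa)-t\beta_*)^{2k}\,\big|\,\psi\big]=\int\|G_M^{(k)}(0)\|^2\,\mathrm dM.\tag{7}$$
We bound this derivative by Cauchy's estimate.

*One query.* Let $\phi(z)=W_{M+za}\psi$ and $T=e^{i(M+za)}e^{-iM}$. For $|z|\le1$, the Dyson series gives
$$T-I=iza_M+K,\qquad T^{-1}-I=-iza_M+K',\qquad\|K\|_1,\|K'\|_1\le1.$$
Thus $\phi(z)-\phi=(T-I)Y\psi+TY(T^{-1}-I)\psi$ has norm at most $C\eta w$. It follows that $\|\phi'(z)\|\le C\eta w$ for $|z|\le1/2$.

Put $f(z)=\langle\phi|\phi(z)-\phi\rangle$. Using $Y^\dagger\phi=-Y\psi$, we get on the unit disc
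$$|f(z)-iz\beta|=\big|\langle\phi|KY+YK'+(T-I)Y(T^{-1}-I)|\psi\rangle\big|\le C\eta w^2.$$
Hence, for $|z|\le1/2$,
$$f(z)=iz\beta+f_2z^2+O(\eta w^2|z|^3),\qquad f'(z)=i\beta+2f_2z+O(\eta w^2|z|^2).$$

Let $\rho_0=\sigma\sqrt k\le1/2$, and let $\beta'$ be the drift at $M+\rho_0a$. Since
$$i\beta'=\langle\phi(\rho_0)|\phi'(\rho_0)\rangle=f'(\rho_0)+O(\eta^2w^2\rho_0),$$
we have $|f_2|\le|\beta'-\beta|/(2\rho_0)+C\eta w^2(\rho_0+\eta)$. Now $\|\phi(z)\|^2=1+2\operatorname{Re}f(z)+\|\phi(z)-\phi\|^2$. So for $|z|\le\rho_0$,
$$\|\phi(z)\|^2\le1-2\beta\operatorname{Im}z+|z|\big(|\beta'-\beta|+C\eta w^2\rho_0^2\big)+C\eta^2w^2|z|^2.\tag{8}$$

*The whole block.* Define
$$\Theta=t|\beta-\beta_*|+t|\beta'-\beta_*|+\frac{|\operatorname{tr}(Ma)|}{\sigma^2}+\|a\|_F\Big(\frac{\sqrt k}\sigma+\sqrt{kt}\,\eta w+t\eta w^2\sigma^2k\Big).$$
The Gaussian factor satisfies $|\gamma(M+za)|\le\gamma(M)\exp\big(|z||\operatorname{tr}(Ma)|/\sigma^2+|z|^2/2\sigma^2\big)$. Together with (8), this gives $\|G_M(z)\|^2\le e^{Ck}\gamma(M)$ on the circle $|z|=k/\Theta\le\rho_0$. Therefore
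$$\|G_M^{(k)}(0)\|^2\le(C\Theta)^{2k}\gamma(M).\tag{9}$$

When $k=1$, the last term of $\Theta$ can be omitted. Indeed, direct differentiation gives
$$\|G_M'(0)\|^2\le\gamma(M)\Big(t^2(\beta-\beta_*)^2+\frac{\operatorname{tr}(Ma)^2}{4\sigma^4}+t\|\phi'(0)\|^2\Big).$$

*Averaging.* Undo the rescaling, keeping the shift that defines $\beta'$ at Frobenius length $\rho_0$. By (7) and (9), $\|\Delta\|_{L^{2k}}\le C\kappa\|\Theta\|_{L^{2k}}$.

For each $\psi$, the density ratio of the shifted Gaussian has second moment $e^k$. Cauchy–Schwarz then gives $\|\beta'-\beta_*\|_{L^{2k}}\le C\|\beta-\beta_*\|_{L^{4k}}$. By Lemma 3.2 and $dr/\sqrt{Ndr\nu}=u^{-1/2}$, the two drift terms contribute at most $C\eta(\eta+\delta)+C\eta\sqrt{k/u}$.

By (3), the next two terms contribute at most $C\kappa\sqrt k/(\sigma\sqrt{dr})\le Cd\sqrt{kj}/(\delta t)$. The last two contribute at most $C\eta\sqrt{k/u}$ times $\sqrt{N/t}$ and $\sqrt{kr/(m\nu)}$, respectively. The first factor is at most one because $t\ge N$. The second is at most one if $k\le u$, and otherwise $k=1$ and that term is omitted. ∎

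### 3.4 Halving the error

We combine blocks by taking a median in every direction, as in [LM19].

**Lemma 3.4.** There is an absolute constant $\eta_*>0$ such that the following holds. Suppose $\operatorname{dist}(V,\widehat V)\le\eta\le\eta_*$, $j\le d$ and $t\ge N$. Put
$$v=\frac{d\sqrt j}{t\eta}+\frac1{\sqrt u}.$$
Then $O((d+\log(1/\zeta))v^2)$ blocks yield $\widehat V'$ with $\operatorname{dist}(V,\widehat V')\le\eta/2$, except with probability $\zeta$.

*Proof of Lemma 3.4.* Fix small absolute constants $\delta$ and $\eta_*$. Lemma 3.3 then gives $|\mathbb E\Delta|\le\eta/200$ and $\|\Delta\|_{L^{2k}}\le\eta/200+C'\sqrt k\,\eta v$, with $C'\ge1$. Let $k=\lfloor(200C'v)^{-2}\rfloor$, and note that $k\le u\le d$.

If $k\ge1$, Markov's inequality gives $\Pr[|\Delta|>\eta/20]\le25^{-k}$. The median of $J$ independent values thus errs by more than $\eta/20$ with probability at most $2^J5^{-kJ}\le2^{-kJ}$.

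If $k=0$, then $v=\Omega(1)$. We first average groups of $O(v^2)$ blocks. By Chebyshev's inequality, the group means obey the same tail bound with $k=1$.

In both cases the stated number of blocks estimates $\langle x|H^\circ|x\rangle$ to within $\eta/20$, simultaneously for all $x$ in a $1/4$-net of size at most $9^{2d}$. Choose a Hermitian $\widehat H$ that minimizes the largest discrepancy from these estimates. Then $\|\widehat H-H^\circ\|\le\eta/5$. Set $\widehat V'=e^{i\widehat H}\widehat V$. The claim follows from
$$e^{-i\mathcal P(H)}V\widehat V'^\dagger=I+i(H^\circ-\widehat H)+O(\eta^2).\qquad∎$$

## 4 Proof of Theorem 1.2

### 4.1 Choosing the parameters of the algorithm

The protocol of [MB25, Theorem I.1 and Algorithm 1] learns a channel of Kraus rank $r$ to diamond distance $\xi$, with probability $9/10$, from $O(dd_2r/\xi^2)=O(d^2/\xi^2)$ copies of its Choi state. It has width one, and so attains the first entry of the minimum in (1).

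For the second entry, set
$$\theta=\min\{t\varepsilon,\max\{d,r^2\}\},\qquad y=\Big(\frac{\theta^2}{dd_2^2}\Big)^{1/3},\qquad j=\max\{1,\lfloor y\rfloor\},\qquad\Gamma=\frac{jd}\theta.$$
Then $j\le\max\{1,r/d_2\}$ and $\Gamma\le d/\theta+(r^2/\theta)^{1/3}$. It suffices to achieve $O(d^2(1+\Gamma)/\varepsilon)$ queries when $\Gamma\le1/\varepsilon$.

Let $\eta_0=\min\{\eta_*,1/\Gamma\}\ge\varepsilon$. For $\varepsilon\le\eta\le\eta_0$, apply Lemma 3.4 with block size $\lfloor\theta/\eta\rfloor$, which lies between $N$ and $t$. Since $du=m\nu$, this uses
$$O\left(\frac{d^2}\eta\Big(\Gamma+\frac\theta{m\nu}\Big)\big(1+\log(1/\zeta)\big)\right)$$
queries. If $m\le r$, then $\theta/(m\nu)=\Gamma(y/j)^3\le8\Gamma$. If $m>r$, then $j=1$ and $r<d_2$, so $\theta\le d=m\nu$.

Let $L$ be the largest integer with $2^L\varepsilon\le\eta_0$. Run [MB25] and round its output to the nearest channel $\mathcal E_{\widehat V}$. By Lemma 2.1, we obtain $\operatorname{dist}(V,\widehat V)\le2^L\varepsilon$ at cost $O(d^2/\eta_0^2)=O(d^2(1+\Gamma)/\varepsilon)$.

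Now halve the error for $l=L,\dots,0$, with $\eta=2^l\varepsilon$ and $\zeta=2^{-l}/20$. The costs sum to $O(d^2(1+\Gamma)/\varepsilon)$, and the total failure probability is at most $1/5$. By Lemma 2.1, the final diamond error is at most $\varepsilon$.

All block sizes and counts are fixed in advance. By Lemma 3.1, the protocol is parallel and has width at most $t$.

### 4.2 A lower bound from complex perturbations

We state this step in a form that also covers FLO. Let $\pi$ be a polynomial representation of $\mathsf{GL}(D)$ on $A\otimes E$ that is unitary on $\mathsf U(D)$. The oracle is $\mathcal O_V(\rho)=\operatorname{tr}_E[\pi(V)\rho\pi(V)^\dagger]$.

For each $s$, fix a POVM $\{M_y\}$ on $E^{\otimes s}$ whose effects lie in the span of the operators $\pi(V)^{\otimes s}$. With $X\sim\mathsf G_D^*(\sigma)$, define
$$\Lambda_s=\sup\ \mathbb E_X\log\operatorname{tr}\big[\varrho\,\pi(e^{hX})^{\otimes s}\big].$$
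The supremum is over $h\in[-4,4]$, outcomes $y$, and states $\varrho$ on $(A\otimes E)^{\otimes s}$ supported in the range of $M_y$.

**Lemma 4.1.** Let $\mathcal R$ be as in Lemma 2.5. Suppose that for all $V\in\mathsf U(D)$, $x\in[1/2,1]$ and Hermitian $X,X'$ of norm at most $\alpha$,
$$\|\mathcal O_{e^{-ixX}V}-\mathcal O_{e^{-ixX'}V}\|_\diamond\le2\varepsilon\quad\Longrightarrow\quad\|\mathcal R(X-X')\|_F\le\frac{\sigma D}{100}.\tag{10}$$
If a protocol of width $t$ uses $Q$ queries and learns every $\mathcal O_V$ to error $\varepsilon$ with probability at least $2/3$, then
$$Q\max_{1\le s\le\min\{t,Q\}}\frac{\Lambda_s}s\ge cD^2.$$

*Proof of Lemma 4.1.* Draw $V$ from the Haar measure. By fixing the best term of the mixture and purifying each block, we may assume that the probe is a pure product state $\Psi$, with block sizes $t_i$ and average success probability at least $2/3$.

Measure the environment of each block with $\{M_y\}$. This does not affect the learner's outcome $o$, whose effect we call $N_o$. For any matrix $Z$, put
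$$L_{o,\mathbf y}(Z)=\Big\|\Big(N_o\otimes\bigotimes_iM_{y_i}\Big)^{1/2}\pi(Z)^{\otimes Q}\Psi\Big\|^2.$$
For unitary $Z$ this is the likelihood of $(o,\mathbf y)$. For continuous outcomes, effects are read as densities and sums as integrals.

Draw $(o,\mathbf y)$ from $L_{o,\mathbf y}(V)$ and draw $X$ independently. For $z\in\mathbb C$, define
$$\varphi(z)=\mathbb E\log\frac{L_{o,\mathbf y}(e^{izX}V)}{L_{o,\mathbf y}(V)}.$$

*Real perturbations.* For $x\in[1/2,1]$, the quantity $-\varphi(x)$ is the relative entropy between two laws of $(V,X,o,\mathbf y)$. The data come from $V$ in the first and from $V'=e^{ixX}V$ in the second.

Consider the event that the estimate is within $\varepsilon$ of $\mathcal O_V$. It has probability at least $2/3$ under the first law. Under the second, $X$ is independent of $(V',o)$, because $V$ is Haar distributed. By (10) and Lemma 2.5(b), the event then has probability at most $e^{-2D^2}$. Data processing gives
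$$\varphi(x)\le-\tfrac43D^2+\log2\le-D^2/2.\tag{11}$$

*Complex perturbations.* Let $|z|\le2$ and $Z=e^{izX}$. Since the probe is a product, $\sum_oL_{o,\mathbf y}=\prod_iL^i_{y_i}$, where
$$L^i_y(Z)=\operatorname{tr}\big[M_y\,\pi(Z)^{\otimes t_i}\rho_i\,\pi(Z)^{\dagger\otimes t_i}\big]$$
and $\rho_i$ is the input marginal of block $i$. Apply Jensen's inequality first to $o$ given $(V,\mathbf y)$, and then, for each $i$, to $V$ given $y_i$. This yields
$$\varphi(z)\le\sum_i\mathbb E\log\frac{L^i_{y_i}(ZV)}{L^i_{y_i}(V)}\le\sum_i\mathbb E_{X,y_i}\log\frac{\int L^i_{y_i}(ZV)\,\mathrm dV}{\int L^i_{y_i}(V)\,\mathrm dV}.$$

The Haar twirl $\bar\rho_i$ of $\rho_i$ commutes with every $\pi(Z)^{\otimes t_i}$, and hence with $M_{y_i}$. The last ratio therefore equals $\operatorname{tr}[\varrho\,\pi(ZZ^\dagger)^{\otimes t_i}]$, where $\varrho\propto M_{y_i}\bar\rho_i$ is a state supported in the range of $M_{y_i}$. Since $ZZ^\dagger=e^{-2(\operatorname{Im}z)X}$,
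$$\varphi(z)\le\sum_i\Lambda_{t_i}.\tag{12}$$

*Comparison.* We use the two-constants argument of potential theory [Ran95]. Let $\omega$ be the harmonic measure of the domain $\{|z|<2\}\setminus[1/2,1]$, seen from $0$. The slit has an absolute mass $\omega_0>0$.

The function $z\mapsto L_{o,\mathbf y}(e^{izX}V)$ is the squared norm of an entire vector-valued function. Its logarithm is thus subharmonic, and its value at $0$ is at most its $\omega$-average. Take expectations. Fubini's theorem applies because the positive part of the log-ratio is at most the ratio, whose mean is bounded on $|z|\le2$. By (11) and (12),
$$0\le\int\varphi\,\mathrm d\omega\le-\frac{\omega_0D^2}2+\sum_i\Lambda_{t_i}.$$
Since $\sum_it_i=Q$, the lemma follows. ∎

### 4.3 Bounding the contribution of a block

Apply Lemma 4.1 with $D=d$, the defining representation, Keyl's measurement and $\sigma=800\varepsilon/\sqrt d$. Then $\alpha=O(\varepsilon)$, and we may assume $4\alpha\le1$.

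Take $\mathcal R(X)=X^\circ$, which has rank $d^2-r^2\ge3d^2/4$. Under the premise of (10), Lemma 2.1 gives $\|(e^{-ixX}e^{ixX'})^\circ\|\le2\varepsilon$. Hence $\|(X-X')^\circ\|\le4\varepsilon+C\alpha^2\le8\varepsilon$ for small $\varepsilon$, and (10) holds.

**Lemma 4.2.** Let $s\le t$, $0\le k<r$ and $\ell=\min\{t,\,d_2t/(k+1)\}$. Then
$$\Lambda_s\le Cs\,\varepsilon\left(\varepsilon+\sqrt{\frac kr}+\frac{\varepsilon\ell}d\right).$$

*Proof of Lemma 4.2.* The law of $X$ is unitarily invariant, so we may assume that $\varrho$ is supported in the range of some $P_\mu$. With $F$ as in Lemma 2.3, write
$$X=\begin{pmatrix}X_1&B\\B^\dagger&X_2\end{pmatrix}\quad\text{on }(A\otimes F)\oplus(A\otimes F^\perp).$$
Put $\xi=\sigma\sqrt{kd_2}+32\sigma^2\ell$.

For $|h|\le4$ we have $e^{hX}\preceq(1+16\alpha^2)I+hX$. The off-diagonal part of $hX$ is at most $\xi I\oplus16B^\dagger B/\xi$. Therefore $e^{hX}\preceq\chi\,(I\oplus Y)$, where
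$$\chi=1+16\alpha^2+\xi+4\|X_1\|,\qquad Y=(1+16\alpha^2)I+hX_2+\frac{16}\xi B^\dagger B\succeq0.$$
Tensor powers preserve the order of positive operators. By Jensen's inequality,
$$\mathbb E\log\operatorname{tr}\big[\varrho\,(e^{hX})^{\otimes s}\big]\le s\,\mathbb E\log\chi+\log\operatorname{tr}\big[\varrho\,\mathbb E(I\oplus Y)^{\otimes s}\big].\tag{13}$$
The first term is at most $Cs(\alpha^2+\xi)$, because $\mathbb E\|X_1\|\le C\sigma\sqrt{kd_2}$.

The law of $Y$ is invariant under $\mathsf U(A\otimes F^\perp)$. By Lemmas 2.2 and 2.3, the second term is at most the maximum of
$$\log\mathbb E\exp\sum_i\lambda_i(Y_{ii}-1)$$
over partitions with $|\lambda|\le s$ and $\lambda_1\le\ell$.

Under the unconditioned Gaussian law, the variables $(X_2)_{ii}$ and $|B_{li}|^2$ are independent. The former are $\mathcal N(0,\sigma^2)$, and the latter are exponential with mean $\sigma^2$. Since $16\ell\sigma^2/\xi\le1/2$,
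$$\mathbb Ee^{h\lambda_i(X_2)_{ii}}\le e^{8\sigma^2\ell\lambda_i},\qquad\mathbb Ee^{16\lambda_i|B_{li}|^2/\xi}\le e^{32\sigma^2\lambda_i/\xi}.$$
By Lemma 2.5(a), the second term of (13) is at most
$$s\big(16\alpha^2+16\sigma^2\ell+64\sigma^2kd_2/\xi\big)\le Cs(\alpha^2+\xi).$$
Substituting the values of $\sigma$ and $\alpha$ proves the lemma. ∎

We now have three bounds on $\Lambda_s/(s\varepsilon)$.

- The inequality $\|e^{hX}\|\le e^{4\alpha}$ gives $O(1)$.
- Lemma 4.2 with $k=0$ gives $O(\varepsilon+t\varepsilon/d)$.
- If $t\varepsilon<r^2$, take $k=\lfloor(t^2\varepsilon^2/r)^{1/3}\rfloor<r$. Both $\sqrt{k/r}$ and $\varepsilon\ell/d\le t\varepsilon/(r(k+1))$ are then at most $(t\varepsilon/r^2)^{1/3}$. This gives $O(\varepsilon+(t\varepsilon/r^2)^{1/3})$, which for $t\varepsilon\ge r^2$ already follows from the first bound.

Lemma 4.1 therefore yields
$$Q\ge\frac{c\,d^2/\varepsilon}{\varepsilon+\min\big\{1,\ t\varepsilon/d,\ (t\varepsilon/r^2)^{1/3}\big\}}.$$
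Up to an absolute constant, this is (1). Together with Section 4.1, it proves Theorem 1.2. ∎
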